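# The Price of Risk-Aversion in Stochastic Multi-Armed Bandits: The Exact Trade-off between Regret and Drawdowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study stochastic bandits in which the learner must be protected on every window of time: its maximal drawdowns, for several criteria at once, have to stay below given multiples of $\log T$. We determine exactly which limits are compatible with an expected regret $T^\beta$. The answer is a family of linear inequalities built from the Lundberg exponents of the arms. These inequalities bind even a learner that knows the distributions. An anytime algorithm,* `RA-Guard`*, attains them without this knowledge, by changing its level of risk-aversion from round to round. In particular, one can earn the average reward of the best arm with the drawdown of the safest one. Being optimal at all levels of risk-aversion at once is impossible in general, and convexity is the only obstruction.*

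**Keywords:** Multi-armed bandits, risk-aversion, drawdown, Lundberg exponent, adaptivity.

## 1 Introduction

A sequence of treatments or investments can be good on average and still contain a run of bad outcomes that nobody would accept. The usual remedy in the bandit literature is to replace the mean by a risk measure and to look for the best arm in this new sense. This was done for the mean-variance by Sani, Lazaric and Munos [18], for the entropic risk at a level $\lambda$ by Maillard [13], and with asymptotically optimal constants for other measures in [5, 8]. When the selected arm does not have the best mean, such a learner gives up a constant amount of reward at almost every round.

Maillard [13, Sections 2.3 and 3] raises three informal questions about this approach. How does protection trade against cumulated reward? Can a level $\lambda$ adapted to the distributions be defined and learned? Can one algorithm be as good as all levels at once? We answer all three when protection is measured by the *drawdown*, the largest shortfall accumulated over a window of time. This criterion is suggested by Lemma 2 of [13], which is Lundberg's inequality for a single arm.

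Several lines of work are related. The tail of the final regret, and its trade-off with the expected regret, are studied in [9, 16, 19]. Conservative bandits [21] and survival bandits [17] constrain the total accumulated since the first round. There an early surplus absorbs later losses, which is not the case for drawdowns. The drawdown of a single random walk is classical [12], and its growth constant is the riskiness index of [4]. For known models, maximizing the Lundberg exponent is a standard principle of ruin theory [11], and Lyapunov rules that optimize the overflow exponent of several queues are given in [20]. Using a costly action only when a buffer is nearly full is a familiar idea in the study of delay trade-offs [6, 15]. To our knowledge, none of these works identifies the joint region of regrets and drawdowns.

Our proofs use exponential tilting as in ruin theory [3], the Fixed Share forecaster [10, 2], and the reduction of Blackwell approachability [7] to online learning [1].

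Section 2 introduces the problem and the formula. Section 3 proves a lower and an upper bound that hold for every algorithm. Section 4 describes `RA-Guard`, and Section 5 analyses it and proves the main result (Theorem 1). The lemmas are proved in the Appendix.

## 2 Setup and Notations

There are $A\ge2$ arms. At round $t$, arm $a$ produces an outcome $(Y^a_t,Z^a_t)\sim\nu_a$, independently of everything else. It consists of a *reward* in $[0,1]$ and a vector of *harms* in $[-1,1]^m$. The learner pulls an arm $A_t$ and observes only $(Y_t,Z_t)=(Y_t^{A_t},Z_t^{A_t})$.

Our main example is the *benchmark case* $Z_{t,i}=c_i-Y_t$, where $c_1,\dots,c_m\in[0,1]$ are given rates. A harm may also be a side effect, or the indicator of a very low reward minus its tolerated frequency.

We write $\Delta$ for the probability simplex of $\mathbb R^m$ and $\mathbf 1=(1,\dots,1)$. Inequalities and maxima of vectors are coordinatewise. A *window* is a possibly empty set of consecutive rounds.

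**Standing assumption.** A single arm $a^\star$ has the highest mean reward $\mu^\star$, and each of its harms has negative mean.

The best arm is thus acceptable on average, and only its fluctuations are a concern. In the benchmark case the second condition reads $c_i<\mu^\star$. The other arms are arbitrary.

### 2.1 Measure of risk-aversion

For $\lambda>0$ and a nonzero $w\in\mathbb R_+^m$, let
$$\kappa_{\lambda,a}(w)=\frac1\lambda\log\mathbb E_{\nu_a}e^{\lambda\langle w,Z\rangle},\qquad r_a(w)=\inf\{\tau>0:\kappa_{1/\tau,a}(w)<0\},\tag{1}$$
with $\inf\emptyset=\infty$ and $r_a(0)=0$. The entropic risk $\kappa$ is continuous, and nondecreasing in $\lambda$. The *riskiness* $r_a$ is positively homogeneous. It is upper semicontinuous on $\Delta$, because $\{r_a<x\}$ is a union of open sets. Hoeffding's lemma gives
$$\kappa_{\lambda,a^\star}(w)\le\max_i\mathbb E_{\nu_{a^\star}}[Z_i]+\lambda/2\qquad(w\in\Delta),\tag{2}$$
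so $r_{a^\star}$ is bounded on $\Delta$. The two quantities that govern the problem are
$$\underline r(w)=\min_a r_a(w),\qquad \overline r(w)=\max_{0\le v\le w}r_{a^\star}(v).$$
The maximum is attained by semicontinuity, and $0\le\underline r\le\overline r<\infty$.

In the benchmark case, let $\kappa_{-\lambda,\nu_a}=-\frac1\lambda\log\mathbb E_{\nu_a}e^{-\lambda Y}$ be the criterion of [13]. The *Lundberg exponent* of arm $a$ at the benchmark $c$ is
$$\lambda_a(c)=\sup\{\lambda>0:\kappa_{-\lambda,\nu_a}>c\},\qquad\sup\emptyset=0.$$
Then $r_a(w)=1/\lambda_a(\sum_iw_ic_i)$ for $w\in\Delta$.

**Example.** Take the single benchmark $c=1/2$. A Bernoulli arm of mean $0.6$ has riskiness $1/(2\log1.5)\approx1.23$. An arm that pays $0.6$ with probability $0.9$ and $0.4$ otherwise has mean $0.58$ and riskiness $1/(10\log9)\approx0.046$.

### 2.2 Regret and drawdowns

The expected regret is $\overline{\mathfrak R}_T=T\mu^\star-\mathbb E\sum_{t\le T}Y_t$. With $N_T=\max\{1,\#\{t\le T:A_t\ne a^\star\}\}$, we have $\overline{\mathfrak R}_T\le\mathbb EN_T\le1+O(\overline{\mathfrak R}_T)$.

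The vectors of current and maximal drawdowns are
$$W_0=0,\qquad W_t=\max(0,W_{t-1}+Z_t),\qquad D_T=\max_{t\le T}W_t .$$
Thus $D_{T,i}$ is the largest sum of the $i$-th harm over a window contained in $[1,T]$. For a benchmark $c$ we write $D_T(c)$.

A pair $(d,\beta)\in(0,\infty)^m\times[0,1]$ is *attainable* if some algorithm, possibly depending on the distributions, satisfies
$$\overline{\mathfrak R}_T=o(T),\qquad\overline{\mathfrak R}_T\le T^{\beta+o(1)},\qquad\limsup_{T\to\infty}\frac{D_T}{\log T}\le d\quad\text{almost surely.}$$

### 2.3 The price for risk-aversion

**Contribution.** We prove that $(d,\beta)$ is attainable if and only if
$$\boxed{\ \langle w,d\rangle\ \ge\ (1-\beta)\,\overline r(w)+\beta\,\underline r(w)\quad\text{for all }w\in\Delta\ }\tag{3}$$
and that knowing the distributions does not help.

The formula has the following interpretation. Bad runs of probability $T^{\beta-1}$ occur about $T^\beta$ times in $T$ rounds. A learner with regret $T^\beta$ cannot react to all runs that are more frequent than that, so it endures some of them on arm $a^\star$. This gives the first term. The maximum over $v\le w$ appears because drawdowns stop at zero, so good luck on one harm need not offset bad luck on another. Once the learner reacts, one of its $T^\beta$ interventions meets further bad luck of probability $T^{-\beta}$. This gives the second term.

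Sufficiency is less expected, since the safest arm depends on $w$ and a single algorithm has to serve all $w$.

## 3 Two Generic Bounds on the Drawdowns

### 3.1 A lower bound along every path

Call an arm *idle* for $w$ if $\langle w,Z\rangle=0$ almost surely under it. The arm $a^\star$ is not idle for any nonzero $w\ge0$.

**Proposition 1.** *For each $w\in\Delta$ there is $T_0$, depending only on $w$ and the distributions, such that the following holds for every $T\ge T_0$ and every algorithm. With probability at least $1-T^{-2}$, either more than half of the first $T$ pulls are idle for $w$, or*
$$\langle w,D_T\rangle\ \ge\ \overline r(w)\log\frac T{N_T}+\underline r(w)\log N_T-10\,\overline r(w)\log\log T.\tag{4}$$

The first alternative implies $N_T>T/2$, and the right side of (4) is nonincreasing in $N_T$. The proof uses a converse to Lundberg's inequality.

**Lemma 1.** *Let $w\ge0$ satisfy $0<\sum_iw_i\le1$, and let $\mathcal S$ be a set of arms with $r=\min_{a\in\mathcal S}r_a(w)\in(0,\infty)$. There is $g>0$ with the following property. Let $x>0$ and let $n\ge2(x+1)/g$ be an integer. Consider any strategy that uses arms of $\mathcal S$ and makes $n$ non-idle pulls within a bounded number of rounds. Then the partial sums of $\langle w,Z_t\rangle$ reach $x$, no later than the $n$-th non-idle pull, with probability at least $\frac12e^{-(x+1)/r}$.*

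*Proof of Proposition 1.* Write $\overline r=\overline r(w)$ and $\underline r=\underline r(w)$, and choose $0\le v\le w$ with $r_{a^\star}(v)=\overline r$. Let the algorithm pull $a^\star$ after round $T$. Fix $M\in\{1,\dots,T\}$ and set
$$n=\lceil\log^2T\rceil,\quad J=\Big\lfloor\frac T{5n}\Big\rfloor,\quad H=\log^5T,\quad x=\overline r\log_+\frac T{MH},\quad y=\underline r\log_+\frac MH .$$
When $N_T=M$, the sum $x+y$ is at least the right side of (4). Let $\mathcal E$ be the event that $N_T=M$ and at least $T/2$ of the first $T$ pulls are non-idle. We bound the probability of $\mathcal E\cap\{\langle w,D_T\rangle<x+y\}$, and may assume $x+y>0$. Below, $k$ denotes positive constants that do not depend on $T$, $M$ or the algorithm.

Cut time into successive *trials*, each made of two stages.

- The first stage adds up $\langle v,Z_t^{a^\star}\rangle$, whether or not $a^\star$ is pulled. It stops when the sum reaches $x$, which we call a *hit*, or after $n$ rounds.
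- The second stage adds up $\langle w,Z_t\rangle$. It stops when the sum reaches $y$, again a hit, or after $n$ non-idle pulls.

A stage with target zero is empty and counts as a hit. A trial is *clean* if its first stage is a hit during which only $a^\star$ is pulled. At the end of such a stage, $\langle w,W\rangle\ge\langle v,W\rangle\ge x$. If the second stage is also a hit, the trial ends with $\langle w,W\rangle\ge x+y$.

A trial contains at most $2n$ non-idle pulls. Hence, on $\mathcal E$, the first $J$ trials end before round $T$.

Suppose $x>0$. The first stages are hits independently, each with probability at least $kMH/T$, by Lemma 1 with $v$ and $\mathcal S=\{a^\star\}$. The expected number of hits in $J$ trials is at least $kM\log^3T$. By Chernoff's bound there are at least $2M$ hits, except with probability $e^{-k\log^3T}$. On $\mathcal E$, at most $M$ of them contain a suboptimal pull, so at least $M$ trials are clean. If $x=0$, all $J$ trials are clean. In both cases we obtain at least $M'=\min(M,J)\ge M/(6\log^2T)$ clean trials.

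If $y=0$, one clean trial suffices. Otherwise, note that cleanliness is known when the second stage starts. By Lemma 1 with all the arms, that stage is a hit with conditional probability at least $kH/M$. The probability that $M'$ clean trials occur and the first $M'$ all miss is therefore at most $e^{-kHM'/M}\le e^{-k\log^3T/6}$. A union bound over $M$ concludes. $\square$

### 3.2 An upper bound with a moving level of risk-aversion

Fix tolerances $\tau\in(0,\infty)^m$ and an integer $L\ge2$. Put
$$\Lambda=\frac1{\min_i\tau_i},\qquad\rho=\Lambda\sqrt{2L\log(emL)},\qquad\eta=\frac{\rho}{L\Lambda^2}.$$
We treat each harm as an expert whose weight grows when that harm accumulates. Starting from the uniform vector $p_1$, let
$$p_{t+1,i}=\Big(1-\frac1L\Big)\frac{p_{t,i}\,e^{\eta Z_{t,i}/\tau_i}}{\sum_kp_{t,k}\,e^{\eta Z_{t,k}/\tau_k}}+\frac1{mL},\qquad\lambda_t=\sum_i\frac{p_{t,i}}{\tau_i},\qquad w_{t,i}=\frac{p_{t,i}}{\lambda_t\tau_i}.\tag{5}$$
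The level $\lambda_t$ and the direction $w_t\in\Delta$ are known before round $t$. They satisfy
$$1/\lambda_t=\langle w_t,\tau\rangle.\tag{6}$$

**Lemma 2.** *Let $G_t=\lambda_t\langle w_t,Z_t\rangle$. For every window $I$ of length at most $L$ and every $i$, we have $\sum_{t\in I}Z_{t,i}\le\tau_i\big(\rho+\sum_{t\in I}G_t\big)$.*

**Proposition 2.** *For every algorithm, every $n\ge1$ and every $x>0$, with probability at least $1-ne^{-x}$, all windows $I\subset[1,n]$ of length at most $L$ satisfy*
$$\max_i\frac1{\tau_i}\sum_{t\in I}Z_{t,i}\ \le\ x+\rho+\sum_{t\in I}\lambda_t\,\kappa_{\lambda_t,A_t}(w_t).\tag{7}$$

*Proof.* For each starting round $s$, the process $\exp\sum_{k=s}^t\big(G_k-\lambda_k\kappa_{\lambda_k,A_k}(w_k)\big)$ is a nonnegative martingale of mean one. It ever exceeds $e^x$ with probability at most $e^{-x}$. Take a union bound over $s\le n$ and apply Lemma 2. $\square$

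Suppose that $\langle w,\tau\rangle\ge\underline r(w)$ on $\Delta$. By (6), at every round some arm has $\kappa_{\lambda_t,a}(w_t)\le0$. Pulling the best arm at the current level then removes the last term of (7), for all harms at once.

When the distributions are unknown, optimism at the current level, in the spirit of `RA-UCB` [13], gives a finite-time bound that involves no gaps.

**Corollary 1.** *In the benchmark case, suppose that $\langle w,\tau\rangle\ge\underline r(w)$ on $\Delta$, and let $\delta\in(0,1)$. Put $h_0=1$ and $h_n=\sqrt{\log(4An^2/\delta)/(2n)}$. At round $t$, pull an arm minimizing $\lambda_t\hat\kappa_{\lambda_t,a}(w_t)-e^\Lambda h_{n_a}$. Here $n_a$ counts the past pulls of $a$, and $\hat\kappa$ uses their empirical reward distribution (any distribution on $[0,1]$ if $n_a=0$). With probability at least $1-2\delta$, for all $i$ and all windows $I\subset[1,T]$ of length at most $L$,*
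$$\sum_{t\in I}Y_t\ \ge\ c_i|I|-\tau_i\Big[\log\frac T\delta+\rho+2e^\Lambda\Big(A+\sqrt{2AL\log(4AL^2/\delta)}\Big)\Big].$$

The proof is in Appendix B. Only the first term of the bracket involves $T$.

## 4 The `RA-Guard` Algorithm

The rule above ignores the regret. `RA-Guard` therefore pulls the apparently best arm as long as the rule could still rescue the situation, and switches just before this ceases to be true.

The algorithm runs in episodes $j=1,2,\dots$ In episode $j\ge16$ it uses
$$\ell=\log j,\qquad\varepsilon=(\log\ell)^{-1/2},\qquad L=\lceil\ell^{3/2}\rceil .$$

**Estimates.** If some arm has fewer than $\log^4j$ exploration samples, the first round of episode $j$ draws such a sample from a least explored arm. The exploration samples of earlier episodes define an arm $\hat a$ with the highest empirical mean reward, called the *leader*, and empirical versions $\hat\kappa$ of $\kappa$. For $w\in\Delta$ let
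$$q_a(w)=\inf\{\tau\ge\varepsilon:\hat\kappa_{1/\tau,a}(w)\le-2\varepsilon\}.$$
Extend $q_a$ by homogeneity, with $q_a(0)=0$. Set $\underline q=\min_aq_a$ and $\overline q(w)=\sup_{0\le v\le w}q_{\hat a}(v)$.

**Plans.** A plan $(u,\gamma)\in[0,1/\varepsilon]^m\times[0,1]$ is *certified* if
$$\langle w,u\rangle\ \ge\ (1-\gamma+\varepsilon)\,\overline q(w)+(\gamma+\varepsilon)\,\underline q(w)+\varepsilon\quad\text{for all }w\in\Delta.\tag{8}$$
The user supplies $d\in(0,\infty)^m$ and chooses one of two versions.

- `RA-Guard`$(d,\beta)$ minimizes the drawdowns for a given regret exponent. It selects the certified plan $(\alpha d,\beta)$ with the smallest $\alpha$.
- `RA-Guard`$(d)$ minimizes the regret for given limits. It selects the certified plan $(d-\varepsilon\mathbf 1,\gamma)$ with the smallest $\gamma$.

If there is no such plan, or $j<16$, or some arm has no sample, the episode lasts one round. That round goes to the leader unless it is an exploration round.

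**An episode with a plan.** Count the rounds from the start of the episode. Let $S_t$ be the sum of its harms, and let $V_t=\max(0,V_{t-1}+Z_t)$ with $V_0=0$. Put $b=(\gamma+\varepsilon)\ell$.

1. Apart from the possible exploration round, pull the leader as long as
$$\langle w,u\ell-V_t\rangle\ge b\,\underline q(w)+1\quad\text{for all }w\in\Delta.\tag{9}$$
2. At the first time $\sigma$ when (9) fails, raise the *alarm*. Set $\tau=(u\ell-V_\sigma)/b$ and start the recursion (5). For the rest of the episode, pull an arm minimizing $\hat\kappa_{\lambda_t,a}(w_t)$.
3. In either phase, end the episode at the first $t\ge1$ such that
$$S_t\le0\quad\text{and}\quad V_t\le\varepsilon\ell\,\mathbf 1,\tag{10}$$
and at $t=L$ at the latest.

By (8), condition (9) holds at $t=0$. Each coordinate of $V$ increases by at most one per round. Hence $V_t\le u\ell$ up to and including the alarm, and the tolerances chosen at the alarm satisfy
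$$\langle w,\tau\rangle\ge\underline q(w)\ \text{ on }\Delta,\qquad\varepsilon\le\tau_i\le\varepsilon^{-2}.\tag{11}$$

## 5 Analysis of the `RA-Guard` Algorithm

Below, "large $j$" means larger than a deterministic constant that depends on the distributions and the inputs. We often use that $1/\varepsilon=\ell^{o(1)}$ and that $e^{\varepsilon\ell}$ outgrows every power of $\ell$.

**Estimates and plans (step 1).** Let $\mathcal G_j$ be the event that, in episode $j$, the leader is $a^\star$ and $|\hat\kappa_{\lambda,a}(w)-\kappa_{\lambda,a}(w)|\le\varepsilon$ for all $a$, all $w\in\Delta$ and all $0<\lambda\le1/\varepsilon$.

**Lemma 3.** *For large $j$, $\mathbb P(\mathcal G_j)\ge1-j^{-2}$.*

**Lemma 4.** *Suppose that a fixed pair $(u,\gamma)$ satisfies (3) with strict inequality for every $w\in\Delta$. Then for large $j$, on $\mathcal G_j$, both $(u-\varepsilon\mathbf 1,\gamma)$ and $(u,\gamma)$ are certified.*

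On $\mathcal G_j$, monotonicity and continuity in the level give, for $w\in\Delta$,
$$q_a(w)\le1/\lambda\ \Longrightarrow\ \hat\kappa_{\lambda,a}(w)\le-2\varepsilon\ \text{ and }\ \kappa_{\lambda,a}(w)\le-\varepsilon.\tag{12}$$

**Control of one episode (step 2).** Fix a large $j$. We condition on a past for which $\mathcal G_j$ holds and a plan $(u,\gamma)$ is selected.

*Alarms are rare.* If the alarm is raised at time $t$, then by (8) and (9) some $w\in\Delta$ satisfies
$$\langle w,V_t\rangle>(1-\gamma+\varepsilon)\ell\,\overline q(w)+\varepsilon\ell-1 .$$
Round the coordinates of $w$ down to multiples of $1/(mL)$. This gives $w'\ne0$ with $\overline q(w')\le\overline q(w)$, and lowers the left side by at most one. Each $V_{t,i}$ is a sum over a window ending at $t$. Removing round 1 from these windows lowers the left side by at most one more. Since $\varepsilon\ell\ge3$, there are $s_1,\dots,s_m\in\{1,\dots,t\}$ such that
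$$\sum_{k=2}^t\langle v_k,Z_k^{a^\star}\rangle\ \ge\ (1-\gamma+\varepsilon)\ell\,\overline q(w'),\qquad\text{where }v_{k,i}=w'_i\,\mathbb I\{k>s_i\}.$$

Fix $w'$, $t$ and the $s_i$. Since $0\le v_k\le w'$, we have $q_{a^\star}(v_k)\le\overline q(w')$. By (12) and homogeneity, $\mathbb E\exp\big(\langle v_k,Z_k^{a^\star}\rangle/\overline q(w')\big)\le1$. Markov's inequality bounds the probability of the last display by $e^{-(1-\gamma+\varepsilon)\ell}$. There are at most $(mL+1)^mL^{m+1}$ choices, so
$$\mathbb P(\text{alarm})\le e^{-(1-\gamma+\varepsilon/2)\ell}.\tag{13}$$

*Rescues rarely fail.* After the alarm, (6) and (11) give $\underline q(w_t)\le1/\lambda_t$. By (12), the pulled arm has $\hat\kappa_{\lambda_t,A_t}(w_t)\le-2\varepsilon$. Since $\lambda_t\le1/\varepsilon$, it follows that
$$\kappa_{\lambda_t,A_t}(w_t)\le-\varepsilon.\tag{14}$$
Imagine that this rule is continued for $L$ rounds. We have $\rho\le\ell^{3/4+o(1)}=o(\varepsilon\ell)$. Apply Proposition 2 with $n=L$ and $x=b-\rho$. Except with conditional probability $Le^{\rho-b}\le e^{-(\gamma+\varepsilon/2)\ell}$, every window after the alarm has total harm at most $b\tau$. In that case $V_t\le V_\sigma+b\tau=u\ell$. Combining with (13),
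$$\mathbb P\big(V_t\not\le u\ell\text{ at some round of the episode}\big)\le e^{-(1+\varepsilon)\ell}\le\frac1{j\log^2j}.\tag{15}$$

*Episodes end properly.* Consider any run of (5) with $\tau\in[\varepsilon,\varepsilon^{-2}]^m$ in which (14) holds at every round. Write $\Sigma_t=G_1+\dots+G_t$, $K=\rho+\ell/\varepsilon^2$ and $n=\lfloor L/3\rfloor$. Since $\lambda_t\ge\varepsilon^2$, we have $\mathbb Ee^{\Sigma_n}\le e^{-\varepsilon^3n}$. Therefore
$$\mathbb P(\Sigma_n>-K)\le e^{K-\varepsilon^3n}\le j^{-2}.$$
Outside this event, let $t\le n$ be the first time with $\Sigma_t\le-K$. Then $\Sigma_t-\Sigma_s\le0$ for all $s\le t$. Lemma 2 gives two facts for each coordinate $i$:

- the harm of the whole run up to $t$ is at most $\tau_i(\rho-K)\le-\ell/\varepsilon$;
- the harm of each window of the run that ends at $t$ is at most $\tau_i\rho\le\varepsilon\ell$.

If the run starts when $V\le(\ell/\varepsilon)\mathbf 1$, these facts imply (10) at its round $t$, because $S\le V$.

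We use this twice. First apply it to the outcomes of $a^\star$ from round 2 on, with $\tau=\varepsilon^{-2}\mathbf 1$. Here (14) follows from (12), since (8) gives $q_{a^\star}\le\overline q\le\varepsilon^{-2}$ on $\Delta$. So, except with probability $j^{-2}$, by round $1+L/3$ either (10) has occurred or the alarm has been raised. Then apply it to the rounds after the alarm. Altogether, the episode ends through (10) except with probability $2j^{-2}$.

**Final control of regret and drawdowns (step 3).** Suppose that for large $j$, on $\mathcal G_j$, the algorithm selects a plan $(u_j,\gamma_j)$ with $\gamma_j\le\beta$.

A suboptimal pull in such an episode is an exploration pull or follows an alarm. The first $T$ rounds meet at most $T$ episodes. Writing $\ell_j,\varepsilon_j,L_j$ for the parameters of episode $j$, Lemma 3 and (13) give
$$\mathbb EN_T\le O(\log^4T)+\sum_{j=16}^TL_j\big(j^{-2}+j^{\beta-1}e^{-\varepsilon_j\ell_j/2}\big)=O\Big(\frac{T^\beta}{\log^2T}+\log^4T\Big).\tag{16}$$

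By step 2 and the Borel–Cantelli lemma, almost surely all late episodes satisfy $\mathcal G_j$, keep $V\le u_j\ell_j$, and end through (10). If an episode starts after round $s$, then
$$W_{s+t}=\max(V_t,W_s+S_t)\le W_s+V_t .$$
When it ends through (10), the final value of $W$ is at most $\max(\varepsilon_j\ell_j\mathbf 1,W_s)$. The sequence $\varepsilon_j\ell_j$ increases to infinity, so eventually $W\le\varepsilon_j\ell_j\mathbf 1$ at the start of episode $j$. Almost surely, therefore,
$$W\le(u_j+\varepsilon_j\mathbf 1)\log j\quad\text{throughout episode }j,\text{ for all but finitely many }j.\tag{17}$$

We can now state the main result.

**Theorem 1.** *Let the distributions satisfy the standing assumption, and let $d\in(0,\infty)^m$ and $\beta\in[0,1]$.*

*(i) The pair $(d,\beta)$ is attainable if and only if (3) holds.*

*(ii)* `RA-Guard`*$(d,\beta)$ has regret $O(T^\beta/\log^2T+\log^4T)$, and almost surely*
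$$\lim_{T\to\infty}\ \max_i\frac{D_{T,i}}{d_i\log T}=\alpha^\star:=\sup_{w\in\Delta}\frac{(1-\beta)\,\overline r(w)+\beta\,\underline r(w)}{\langle w,d\rangle}.$$

*(iii) Suppose that $\langle w,d\rangle>\underline r(w)$ for all $w\in\Delta$, and let*
$$\beta^\star=\sup_{w\in\Delta}\frac{\big(\overline r(w)-\langle w,d\rangle\big)_+}{\overline r(w)-\underline r(w)}\qquad(0/0=0).$$
*Then* `RA-Guard`*$(d)$ almost surely satisfies $D_T\le d\log T$ for all large $T$, and its regret is at most $T^{\beta^\star+o(1)}$. If $\beta^\star>0$, every algorithm that satisfies $D_T\le d\log T$ with probability bounded away from zero has regret at least $T^{\beta^\star-o(1)}$, even if it knows $T$ and the distributions.*

*Proof.* (ii) For $\alpha>\alpha^\star$, the pair $(\alpha d,\beta)$ satisfies (3) strictly. By Lemma 4, step 3 applies with $u_j\le\alpha d$. The regret bound is (16). Round $t$ belongs to an episode $j\le t$, so (17) shows that the upper limit is at most $\alpha^\star$.

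For the lower limit, fix $\xi>0$. Apply Markov's inequality to (16) along $T=2^k$, and use the Borel–Cantelli lemma and the monotonicity of $N_T$. This shows that almost surely $N_T\le\min(T^{\beta+\xi},T/2)$ for large $T$. For each fixed $w$, Proposition 1 then gives (4) for all large $T$, almost surely. Let $\xi\to0$ and let $w$ approach the supremum.

(i) If (3) holds, then $\alpha^\star\le1$ and (ii) applies. Conversely, suppose that $(d,\beta)$ is attained. By Markov's inequality, $N_T\le\min(T^{\beta+\xi},T/2)$ with probability tending to one. Proposition 1 gives $\langle w,d\rangle\ge(1-\beta-\xi)\overline r(w)+(\beta+\xi)\underline r(w)$ for every $w$ and every $\xi>0$.

(iii) The number $\beta^\star$ is the smallest $\beta\in[0,1]$ satisfying (3). The inequalities are strict at $\beta=1$, and by linearity they are strict for all $\beta\in(\beta^\star,1]$. For each such $\beta$, Lemma 4 shows that step 3 applies with $u_j=d-\varepsilon_j\mathbf 1$. The guarantees follow from (16) and (17).

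If $0<\beta<\beta^\star$, some $w$ violates (3). By Proposition 1, for large $T$ the event $\{D_T\le d\log T,\ N_T\le T^\beta\}$ has probability at most $T^{-2}$. Hence $\mathbb EN_T$ is at least a constant times $T^\beta$. $\square$

Taking $m=1$ gives the price of risk-aversion for one benchmark.

**Corollary 2.** *For a benchmark $c<\mu^\star$,* `RA-Guard`*$(1,\beta)$ has regret $O(T^\beta/\log^2T+\log^4T)$, and almost surely*
$$\frac{D_T(c)}{\log T}\ \longrightarrow\ \frac{1-\beta}{\lambda_{a^\star}(c)}+\frac{\beta}{\max_a\lambda_a(c)} .$$
*No smaller constant is attainable with the exponent $\beta$.*

The next corollary covers a whole interval of benchmarks.

**Corollary 3.** *Let $0<\bar c<\mu^\star$, and let $\varphi:[0,\bar c]\to[0,\infty)$ be continuous. The following are equivalent.*

*(a) For every $\xi>0$, some algorithm with regret $o(T)$ almost surely satisfies $\limsup_TD_T(c)/\log T\le\varphi(c)+\xi$ for all $c\in[0,\bar c]$.*

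*(b) The greatest convex minorant of $\varphi$ is at least $\min_a1/\lambda_a(c)$ on $[0,\bar c]$.*

*When (b) holds, the algorithm in (a) needs to know only $\varphi$ and $\xi$.*

*Proof.* Assume (a). Theorem 1(i), for two benchmarks and $\beta=1$, shows that every chord of $\varphi$ lies above $\min_a1/\lambda_a$. This is (b).

Assume (b). Take a grid $0=c_1<\dots<c_m=\bar c$ and $d_i=\varphi(c_i)+\xi/2$. Jensen's inequality for the convex minorant gives (3) with $\beta=1$, so `RA-Guard`$(d,1)$ attains these limits. The function $c\mapsto D_T(c)$ is a maximum of affine functions, so it lies below its linear interpolation on the grid. A fine enough grid gives (a). $\square$

**Discussion.** We return to the three questions of the introduction.

*The price.* Corollary 2 shows that the best drawdown is affine in the regret exponent. At $\beta=0$, no algorithm improves to first order on the drawdown of $a^\star$. This includes all algorithms with logarithmic regret. At $\beta=1$, the average reward still converges to $\mu^\star$, while the drawdown is that of the safest arm. With the two arms of Section 2.1, this divides the drawdown by about 27.

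*The adapted level.* For a benchmark $c$, the relevant level of risk-aversion is $\max_a\lambda_a(c)$. It can be learned at no first-order cost in drawdown.

*All levels at once.* The optimal profile $\min_a1/\lambda_a$ can be attained at all benchmarks together only if it is convex. By Corollary 3, every continuous convex profile above it can be approached. The loss can be an arbitrarily large factor. Take a Bernoulli arm of mean $0.6$, a constant arm equal to $1/2$, and benchmarks $c_1<1/2<c_2<0.6$. The separate optimal constants are $0$ and $1/\lambda_{a^\star}(c_2)$. If the regret is $o(T)$ and $D_T(c_1)=o(\log T)$, then (3) with $w_1c_1+w_2c_2=1/2$ forces
$$d_2\ge\frac1{2\log1.5}\cdot\frac{c_2-c_1}{1/2-c_1},$$
which diverges as $c_1\uparrow1/2$.

The mean reward serves only to designate $a^\star$. Replacing $Y$ by $1-e^{-\lambda_0Y}$, with the harms unchanged, gives the same theorem for the risk-averse regret of [13] at a level $\lambda_0$.

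Theorem 1 is asymptotic, and we have not optimized the speed of convergence or the computational cost of `RA-Guard`. It does not cover unbounded outcomes, ties for the best mean, or a best arm that is unacceptable on average.

## Conclusion

When risk is measured on every window of the realized path, its trade-off with the regret has the exact form (3). The lower bound holds along almost every path of every algorithm with few suboptimal pulls. It is met by a learner that exploits the best arm, intervenes as late as it safely can, and lets the recent harms set its level of risk-aversion. For this criterion, the linear regret incurred by committing to a safe arm is avoidable.

## A The Converse to Lundberg's Inequality

*Proof of Lemma 1.* Let $\psi_a(\lambda)=\log\mathbb E_{\nu_a}e^{\lambda\langle w,Z\rangle}$. For $a\in\mathcal S$, definition (1) gives $\psi_a(\lambda)\ge0$ for $\lambda>1/r$. By continuity, $\psi_a(1/r)\ge0$. Convexity gives $\psi_a'(1/r)\ge r\psi_a(1/r)\ge0$. This derivative vanishes only if $\psi_a=0$ on $[0,1/r]$, that is, only if $a$ is idle. Let $g>0$ be its minimum over the non-idle arms of $\mathcal S$.

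Let $\mathbb Q$ be the law of the game when each $\nu_a$ is tilted by the density $\exp(\langle w,Z\rangle/r-\psi_a(1/r))$. Stop when the sum of the $\langle w,Z_t\rangle$ reaches $x$, or at the $n$-th non-idle pull. Let $X$ be the stopped sum and $N$ the number of non-idle pulls made. The stopping time is bounded and $X\le x+1$, so optional stopping gives
$$g\,\mathbb E_{\mathbb Q}N\le\mathbb E_{\mathbb Q}X\le x+1 .$$
If $X<x$, then $N=n$. Hence $\mathbb Q(X<x)\le(x+1)/(gn)\le1/2$.

On the stopped history of pulled outcomes,
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\frac Xr+\sum_t\psi_{A_t}(1/r)\Big)\ge e^{-(x+1)/r}.$$
The claim follows. $\square$

## B The Moving Level

*Proof of Lemma 2.* This is the usual bound for Fixed Share on an interval [10, 2]. Put $z_{t,i}=Z_{t,i}/\tau_i\in[-\Lambda,\Lambda]$ and $C_t=\sum_ip_{t,i}e^{\eta z_{t,i}}$. Since $G_t=\langle p_t,z_t\rangle$, Hoeffding's lemma gives $\log C_t\le\eta G_t+\eta^2\Lambda^2/2$. For $I=\{s,\dots,t\}$, the recursion (5) gives
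$$1\ge\frac{p_{t,i}e^{\eta z_{t,i}}}{C_t}\ge p_{s,i}\Big(1-\frac1L\Big)^{|I|-1}\prod_{k\in I}\frac{e^{\eta z_{k,i}}}{C_k}\ge\frac1{emL}\prod_{k\in I}\frac{e^{\eta z_{k,i}}}{C_k}.$$
Taking logarithms, $\sum_{k\in I}(z_{k,i}-G_k)\le\log(emL)/\eta+\eta L\Lambda^2/2=\rho$. $\square$

*Proof of Corollary 1.* The empirical distribution function of $n$ samples satisfies $\mathbb P(\|\hat F_n-F\|_\infty>h)\le2e^{-2nh^2}$ [14]. So, with probability at least $1-\delta$, we have $\|\hat F_n-F\|_\infty\le h_n$ for all arms and all $n\ge0$.

On this event, integration by parts shows that the empirical and true means of $e^{-\lambda Y}$ differ by at most $h_n$. Both are at least $e^{-\lambda}$. Hence $\lambda|\hat\kappa_{\lambda,a}(w)-\kappa_{\lambda,a}(w)|\le e^\Lambda h_n$ for all $\lambda\le\Lambda$ and $w\in\Delta$. By the choice of $A_t$ and by (6),
$$\lambda_t\kappa_{\lambda_t,A_t}(w_t)\le\min_a\lambda_t\kappa_{\lambda_t,a}(w_t)+2e^\Lambda h_{n_{A_t}}\le2e^\Lambda h_{n_{A_t}}.$$
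The sequence $(h_n)_{n\ge1}$ decreases, and successive pulls of an arm have distinct counts. If arm $a$ is pulled $L_a$ times in $I$, then
$$\sum_{t\in I}h_{n_{A_t}}\le A+\sum_a\sum_{n=1}^{L_a}h_n\le A+\sqrt{2AL\log(4AL^2/\delta)} .$$
Apply Proposition 2 with $n=T$ and $x=\log(T/\delta)$. $\square$

## C Estimates and Certified Plans

*Proof of Lemma 3.* The number of exploration samples of each arm before episode $j$ is deterministic, and their total is at most $A\lceil\ell^4\rceil$. For large $j$, some episode between $j/2$ and $j-1$ therefore has no exploration round. So each arm has at least $\log^4(j/2)\ge\ell^4/2$ independent samples. By Hoeffding's inequality, the leader differs from $a^\star$ with probability $o(j^{-2})$.

Round each coordinate of $Z$ toward zero to a multiple of $\varepsilon/3$. This changes each of $\kappa$ and $\hat\kappa$ by at most $\varepsilon/3$. The rounded vector takes at most $Q=(7/\varepsilon)^m$ values. By Hoeffding's inequality and a union bound over sets of values, its empirical and true laws are within $1/\ell$ in total variation, except with probability $2^Qe^{-\ell^2}=o(j^{-2})$.

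In that case, the two means of $e^{\lambda\langle w,Z\rangle}$ are within a factor $1+(e^{2\lambda}-1)/\ell$ of each other. For $\lambda\le1/\varepsilon$, the two rounded risks thus differ by at most
$$\frac{e^{2\lambda}-1}{\lambda\ell}\le\frac{2e^{2/\varepsilon}}{\ell}\le\frac\varepsilon3$$
for large $j$. A union bound over the arms concludes. $\square$

*Proof of Lemma 4.* For $w\in\Delta$, let
$$r_a^\varepsilon(w)=\inf\{\tau\ge\varepsilon:\kappa_{1/\tau,a}(w)<-3\varepsilon\}.$$
On $\mathcal G_j$ we have $q_a\le r_a^\varepsilon$. The functions $r_a^\varepsilon$ are upper semicontinuous and decrease to $r_a$ as $\varepsilon\downarrow0$. By (2), $r_{a^\star}^\varepsilon$ is uniformly bounded for small $\varepsilon$.

On the compact set $\mathcal K=\{(w,v,\theta)\in\Delta^2\times[0,1]:\theta v\le w\}$, consider
$$F_\varepsilon=(1-\gamma+\varepsilon)\,\theta\,r^\varepsilon_{a^\star}(v)+(\gamma+\varepsilon)\min_ar_a^\varepsilon(w)+2\varepsilon-\langle w,u\rangle .$$
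These functions are upper semicontinuous. As $\varepsilon\downarrow0$ they decrease to a limit that is negative everywhere, by the strict form of (3). The open sets $\{F_\varepsilon<0\}$ are nested and cover $\mathcal K$, so $F_\varepsilon<0$ on $\mathcal K$ for all small $\varepsilon$.

This gives (8) for $(u-\varepsilon\mathbf 1,\gamma)$, and hence for $(u,\gamma)$. Strictness in (3) forces $u_i>0$ for all $i$, so both vectors lie in $[0,1/\varepsilon]^m$ for small $\varepsilon$. $\square$
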